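# Cancelling the First Bite: A Short Proof for Multi-Type Resource Allocation with Partial Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2020) introduced three mechanisms for multi-type resource allocation problems (MTRAs): multi-type probabilistic serial (MPS), multi-type random priority (MRP), and multi-type general dictatorship (MGD). Their main result concerns agents who report acyclic CP-nets. On that domain, MPS is sd-efficient, sd-envy-free, ordinally fair, and upper invariant, and MRP is ex-post-efficient, sd-strategyproof, and upper invariant. We give a short, self-contained proof of this result and of their guarantees for all three mechanisms under general partial preferences. Each mechanism hands out favorite bundles in finitely many bites. Efficiency follows by subtracting the bites one at a time, and the envy and incentive guarantees follow by adding them up. The efficiency argument is the same for all three mechanisms, and uses no cycles, exhaustion times, or prices.

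## Introduction

Suppose that two laboratories share two microscopes and two technicians. An hour of work needs one of each, and the technician a laboratory wants may depend on the microscope it gets. A natural rule lets both laboratories book their favorite pair at the same rate, and move on when a microscope or a technician is fully booked. *Why can no other schedule improve on the result?*

This is a *multi-type resource allocation problem* (MTRA) (Mackin and Xia 2016). There are $n$ agents and $p$ types of divisible items, and each agent has a partial order over bundles made of one item per type. For $p=1$ and linear orders, the standard mechanisms are random priority (RP) (Abdulkadiroğlu and Sönmez 1998) and probabilistic serial (PS) (Bogomolnaia and Moulin 2001). Wang et al. (2020) extended them to MRP and MPS, added the hybrid MGD, and established the guarantees in Table 1.

| Mechanism | General partial preferences | In addition, when all reports are acyclic CP-nets |
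|---|---|---|
| MRP | ex-post-efficiency, weak-sd-envy-freeness, equal treatment of equals, weak-sd-strategyproofness, decomposability (Theorem 1) | sd-strategyproofness (Theorem 4), upper invariance (Theorem 6) |
| MPS | sd-efficiency, weak-sd-envy-freeness, equal treatment of equals (Theorem 2) | sd-envy-freeness, ordinal fairness (Theorem 5), upper invariance (Theorem 6) |
| MGD | sd-efficiency, ex-post-efficiency, equal treatment of equals, decomposability (Theorem 3) | |

*Table 1: The results of Wang et al. (2020), and where we prove them. Theorems 1–5 keep their original numbers. Theorem 6 combines their Propositions 4 and 5.*

**Our Contributions.** The statements in Table 1 are due to Wang et al., and our contribution is the proof. It rests on the fact that stochastic dominance between two allocations depends only on their difference. We use this in two ways.

- *Subtracting.* An assignment that dominates the output must contain the first bite taken, because no better bundle exists for that agent. We delete the bite from both assignments and repeat (Lemma 1). This proves efficiency for all three mechanisms.
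- *Adding.* An agent's favorite bundle beats any other available bundle. Summing over rounds or priority orders proves the envy and incentive guarantees. The comparison is lexicographic for general partial preferences (Lemma 2), and by stochastic dominance for acyclic CP-nets (Lemma 3).

The proof of Table 1 lies entirely in the main text and invokes no outside result. For completeness, the Appendix proves two side results of Wang et al.: their impossibility result for general partial preferences, and the weak-sd-strategyproofness of MPS under independent CP-nets.

**Discussions.** The original proof that MPS is sd-efficient introduces improvable tuples and generalized cycles. It extracts such a cycle from a dominating assignment, and then excludes cycles by ordering the items by exhaustion time. MRP and MGD each receive a further efficiency proof. Lemma 1 replaces all of these.

Similarly, the original proofs of weak-sd-envy-freeness for MPS and MRP, and of weak-sd-strategyproofness for MRP, are three separate inductive arguments along an agent's ranking. Here each is a sum followed by Lemma 2.

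## Related Work

The closest short proof of efficiency that we know is that of Schulman and Vazirani (2012, Theorem 1). They treat simultaneous eating of Leontief bundles under linear orders, and prove efficiency for lexicographic comparisons. Their proof attaches a time to each cumulative share and picks the earliest one that a rival allocation improves. It then follows an exhausted good to a second agent who must lose. Our induction step concerns one agent and one bundle, and needs neither the times nor the second agent. It also gives the lexicographic conclusion in our model (Remark 1).

Nguyen, Peivandi, and Vohra (2016) study a bundled version of PS for linear orders, and Nguyen, Teytelboym, and Vardi (2025) relate it to equilibrium prices. Guo et al. (2020) prove that MPS is lexi-efficient and sd-envy-free for linear orders, and characterize the assignments without generalized cycles.

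Several of our ingredients are old. Lemma 1 adapts the usual argument for serial dictatorship, in which the first dictator must keep her choice. Wang et al. use that argument for MRP and MGD, where whole bundles leave the market. The point here is that it works for a partial bite that exhausts nothing, and therefore also for MPS.

Comparing agents during the eating process, and pairing the priority orders that swap two agents, go back to Bogomolnaia and Moulin (2001). Lexicographic envy-freeness of RP is due to Hosseini, Larson, and Cohen (2015); see also Hosseini and Larson (2015). Ordinal fairness and upper invariance come from Hashimoto et al. (2014). Our proofs of Theorems 4 and 6 condense those of Wang et al., and we claim no new idea in them.

### CP-net Preferences

CP-nets were introduced by Boutilier et al. (2004), who find the best outcome of an acyclic net by sweeping from parents to children. Wang et al. apply the sweep to the remaining items in their Proposition 1. This is our Lemma 3, which we prove again below.

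## Preliminaries

Let $N=\{1,\dots,n\}$ be the agents. The items form disjoint types $D_1,\dots,D_p$, each containing $n$ items with one unit of supply apiece. The set of *bundles* is $\mathcal D=D_1\times\dots\times D_p$.

**Partial Preferences and Profiles.** A *profile* $R$ gives each agent $j$ a strict partial order $\succ_j$ on $\mathcal D$. We write $x\succeq_j y$ if $x\succ_j y$ or $x=y$. The *upper contour set* of $x$ is $U_j(x)=\{y:y\succeq_j x\}$.

**Acyclic CP-nets.** An acyclic CP-net consists of an acyclic directed graph on the types and a table for each type $D_i$. The table has one row for each choice of items from the parents of $D_i$, and each row is a linear order on $D_i$. A bundle is improved by replacing one of its items with a better one, according to the row that the bundle selects. The induced preference is the transitive closure of these improvements.

A *CP-profile* is a profile of such preferences. It is *independent* if none of the graphs has an edge.

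**Assignments.** A *fractional assignment* is a nonnegative matrix $P=(P_{j,x})_{j\in N,\,x\in\mathcal D}$ in which every row $P_j$ sums to $1$ and every item $o$ is *used* in the amount $\sum_j\sum_{x\ni o}P_{j,x}=1$. It is *discrete* if its entries are $0$ or $1$. A *mechanism* $f$ maps profiles to fractional assignments.

**Stochastic Dominance.** For $v\in\mathbb R^{\mathcal D}$ and $S\subseteq\mathcal D$, let $v(S)=\sum_{x\in S}v_x$. Let $e_x$ be the unit vector of bundle $x$. We write
$$v\succeq^{sd}_j w\quad\text{if}\quad v(U_j(x))\ge w(U_j(x))\ \text{ for every }x\in\mathcal D .$$
A matrix $Q$ *dominates* $P$ if $Q_j\succeq_j^{sd}P_j$ for every $j$.

**Desirable Properties.** A fractional assignment $P$ satisfies:

1. *sd-efficiency* if no fractional assignment $Q\ne P$ dominates it;
2. *decomposability* if it is a convex combination of discrete assignments;
3. *ex-post-efficiency* if it is a convex combination of sd-efficient discrete assignments;
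4. *sd-envy-freeness* if $P_j\succeq_j^{sd}P_k$ for all $j,k$;
5. *weak-sd-envy-freeness* if $P_k\succeq_j^{sd}P_j$ implies $P_k=P_j$;
6. *equal treatment of equals* if ${\succ_j}={\succ_k}$ implies $P_j=P_k$;
7. *ordinal fairness* if $P_{j,x}>0$ implies $P_j(U_j(x))\le P_k(U_k(x))$ for all $k$.

A mechanism has one of these properties if all its outputs do.

Now let $R'$ arise from $R$ when one agent $j$ reports $\succ'_j$ in place of $\succ_j$. Put $P=f(R)$ and $P'=f(R')$, and let $U'_j$ denote upper contour sets for $\succ'_j$. The following conditions are required for all such $R$, $j$, and $R'$. The mechanism satisfies:

8. *sd-strategyproofness* if $P_j\succeq_j^{sd}P'_j$;
9. *weak-sd-strategyproofness* if $P'_j\succeq_j^{sd}P_j$ implies $P'_j=P_j$;
10. *upper invariance* if $P_{k,z}=P'_{k,z}$ for all $k$ whenever $\succ'_j$ is an upper invariant transformation at the bundle $z$.

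Here $\succ'_j$ is an *upper invariant transformation* at $z$ if $U'_j(z)=U_j(z)\setminus Z$ for some $Z\subseteq\{y:P_{j,y}=0\}$, and the orders $\succ_j$ and $\succ'_j$ agree on $U'_j(z)$.

## Mechanisms for MTRAs with Partial Preferences

Each mechanism first extends $\succ_j$ to a linear order, which we call agent $j$'s *list*. The extension rule is arbitrary but fixed, so equal preferences give equal lists. A bundle is *available* if all its items have positive remaining supply. An agent's *favorite* is the first available bundle on her list. In particular, she prefers no available bundle to her favorite.

**Algorithm 1 (MRP).** Draw a priority order on $N$ uniformly at random. In that order, each agent takes one unit of her favorite. Output the expected assignment.

**Algorithm 2 (MPS).** Proceed in rounds while supply remains. Let $x_j^r$ be agent $j$'s favorite at the start of round $r$. Every agent $j$ takes the amount $\lambda_r$ of $x_j^r$, where $\lambda_r>0$ is the largest common amount that the supplies permit.

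Each round exhausts an item. After rounds of total length $t$, every type has $n(1-t)$ units left, so the process stops exactly at $t=1$. Its output is
$$P_j=\sum_r\lambda_r\,e_{x_j^r}.\tag{1}$$

**Algorithm 3 (MGD).** Group together the agents with the same list. For $j=1,\dots,n$, divide one unit of agent $j$'s favorite equally among the members of her group.

In a *bite*, one agent takes a positive amount of her current favorite, without exceeding the supply of any item. A *greedy run* is a finite sequence of bites that uses up all supply. Its *output* is the matrix recording how much of each bundle each agent took.

For a fixed priority order, MRP is a greedy run. So are MPS and MGD, if we serve the agents of a round one after another. Indeed, the supply covers all the bites of the round, so each agent's bundle is still available when she is served. It is still her favorite, because no bundle ever becomes available again.

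**Lemma 1 (cancellation).** *Let $P$ be the output of a greedy run from arbitrary nonnegative supplies, under any partial preferences. If a nonnegative matrix $Q$ uses no more than these supplies and dominates $P$, then $Q=P$.*

*Proof.* We induct on the number of bites. If there are none, all supplies are zero and $Q=P=0$.

Otherwise, let the first bite give agent $j$ the amount $\varepsilon$ of $x$. Every bundle $y\succ_j x$ contains an item with zero supply, so $P_{j,y}=Q_{j,y}=0$. Dominance on $U_j(x)$ therefore reads
$$Q_{j,x}\ge P_{j,x}\ge\varepsilon .$$
Subtract $\varepsilon$ from $P_{j,x}$, from $Q_{j,x}$, and from the supply of each item of $x$. The new $Q$ is nonnegative and fits the new supplies, the new $P$ is the output of the remaining bites, and $Q-P$ has not changed. By induction, $Q-P=0$. ∎

**Example 1.** Let the microscopes be $a,b$ and the technicians $u,v$. Agent 1 ranks $au\succ_1 av\succ_1 bv\succ_1 bu$. Agent 2 prefers $b$ to $a$ and, independently, $u$ to $v$. MPS gives them half a unit of $au$ and $bu$ respectively, and then half a unit of $av$ and $bv$. A dominating assignment must contain the first two bites. Once these are cancelled, $u$ is gone, so the assignment must contain the last two bites as well.

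To add bites, we use a second comparison. Write $v\succeq_j^{lex}w$ if $v=w$, or if $v_x>w_x$ at the first bundle $x$ on $j$'s list where the two vectors differ. Both $\succeq_j^{sd}$ and $\succeq_j^{lex}$ are preserved when comparisons are added or multiplied by nonnegative numbers. Clearly,
$$x\text{ is }j\text{'s favorite and }y\text{ is available}\quad\Longrightarrow\quad e_x\succeq_j^{lex}e_y.\tag{2}$$

**Lemma 2.** *If $v\succeq_j^{lex}w$ and $w\succeq_j^{sd}v$, then $v=w$.*

*Proof.* Otherwise, let $x$ be the first bundle on $j$'s list where they differ, so that $v_x>w_x$. All other members of $U_j(x)$ precede $x$ on the list. Hence $v(U_j(x))>w(U_j(x))$, a contradiction. ∎

For acyclic CP-nets, (2) can be strengthened.

**Lemma 3.** *Suppose $\succ_j$ is an acyclic CP-net, $x$ is $j$'s favorite, and $y$ is available. Then $x\succeq_j y$, and consequently $e_x\succeq_j^{sd}e_y$.*

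*Proof.* Number the types so that parents precede children. Each item $x_i$ of $x$ is the best remaining item of $D_i$ in the row that $x$ selects, since otherwise $x$ could be improved to an available bundle.

If $y\ne x$, let $i$ be the first type where they differ. The two bundles select the same row for $D_i$. Replacing $y_i$ by $x_i$ therefore improves $y$ to an available bundle that agrees with $x$ on types $1,\dots,i$. At most $p$ such steps lead to $x$, so $x\succeq_j y$. By transitivity, every upper contour set containing $y$ contains $x$. ∎

## Properties under General Partial Preferences

**Theorem 1.** *For arbitrary partial preferences, MRP is ex-post-efficient, decomposable, weak-sd-strategyproof, and weak-sd-envy-free, and it treats equals equally.*

*Proof.* *(1) Ex-post-efficiency and decomposability.* Each priority order yields a discrete assignment, which is sd-efficient by Lemma 1.

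*(2) Weak-sd-strategyproofness.* For a fixed priority order, the bundles available at $j$'s turn do not depend on her report. Apply (2) to her truthful pick and her pick after misreporting. Averaging gives $P_j\succeq_j^{lex}P'_j$, and Lemma 2 applies.

*(3) Weak-sd-envy-freeness.* Pair each order $\sigma$ in which $j$ precedes $k$ with the order $\sigma'$ that swaps them. Let $j$ and $k$ receive $x$ and $y$ under $\sigma$, and $x'$ and $y'$ under $\sigma'$. The two runs agree before the earlier of the swapped positions. At that position all four bundles are available, so $x$ is the first of them on $j$'s list. We claim that
$$e_x+e_{x'}\succeq_j^{lex}e_y+e_{y'}.$$
Note that $y\ne x$. If also $y'\ne x$, the comparison is decided at $x$. If $y'=x$, both runs reach the later swapped position with the same supplies. Then $y$ is available when $j$ picks $x'$, and (2) gives the claim. Summing over the pairs yields $P_j\succeq_j^{lex}P_k$, and Lemma 2 applies.

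*(4) Equal treatment of equals.* If $j$ and $k$ have the same list, swapping them in a priority order swaps their bundles. ∎

**Theorem 2.** *For arbitrary partial preferences, MPS is sd-efficient and weak-sd-envy-free, and it treats equals equally.*

*Proof.* Lemma 1 gives sd-efficiency. In each round $r$, (2) gives $e_{x_j^r}\succeq_j^{lex}e_{x_k^r}$. By (1), $P_j\succeq_j^{lex}P_k$, and Lemma 2 gives weak-sd-envy-freeness. Agents with the same list have the same favorite in every round. ∎

**Theorem 3.** *For arbitrary partial preferences, MGD is sd-efficient, decomposable, and ex-post-efficient, and it treats equals equally.*

*Proof.* Lemma 1 shows that the output $P$ is sd-efficient. Members of a group receive equal rows by construction.

The $n$ chosen bundles are pairwise disjoint, and a group of $g$ agents shares $g$ of them. Giving each group's bundles to its members by a uniformly random bijection decomposes $P$. Suppose an assignment $A$ of weight $\alpha>0$ in this decomposition were dominated by a fractional assignment $Q\ne A$. Then $P+\alpha(Q-A)\ne P$ would be a fractional assignment dominating $P$, which is impossible. ∎

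**Remark 1.** Lemma 1 remains true, with the same proof, if dominance is replaced by $Q_j\succeq_j^{lex}P_j$ for all $j$. Both rows vanish on the bundles preceding $x$ on $j$'s list, so again $Q_{j,x}\ge P_{j,x}$. This recovers the lexi-efficiency of MPS for linear orders (Guo et al. 2020).

The word "weak" cannot be removed from Theorem 2, as the next result of Wang et al. shows. Its proof is in the Appendix.

**Proposition 1.** *There is a profile of partial preferences at which no fractional assignment is both sd-efficient and sd-envy-free.*

## Properties under Acyclic CP-net Preferences

The efficiency guarantees carry over from the previous section. For the envy and incentive guarantees, we take the same sums with Lemma 3 in place of (2).

**Theorem 4.** *At every CP-profile, MRP is sd-strategyproof. The misreport may be any partial preference.*

*Proof.* For a fixed priority order, agent $j$ faces the same available bundles whatever she reports. By Lemma 3, her truthful pick $x$ and her pick $y$ after misreporting satisfy $e_x\succeq_j^{sd}e_y$. Average over the priority orders. ∎

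**Theorem 5.** *At every CP-profile, MPS is sd-envy-free and ordinally fair.*

*Proof.* *(1) Sd-envy-freeness.* Lemma 3 gives $e_{x_j^r}\succeq_j^{sd}e_{x_k^r}$ in each round $r$. By (1), $P_j\succeq_j^{sd}P_k$.

*(2) Ordinal fairness.* Let $P_{j,x}>0$, and let $m$ be the last round in which $j$ takes $x$. Any bundle she takes later differs from $x$ and was available in round $m$, so it lies outside $U_j(x)$. In rounds $1,\dots,m$ the bundle $x$ is available, so by Lemma 3 every agent $k$ takes a member of $U_k(x)$. Hence
$$P_j(U_j(x))\le\lambda_1+\dots+\lambda_m\le P_k(U_k(x)).\qquad∎$$

**Theorem 6.** *MRP and MPS are upper invariant when both $R$ and $R'$ are CP-profiles.*

*Proof.* Let $\succ'_j$ be an upper invariant transformation at $z$. For MRP, fix the priority order. Consider a step of the truthful run at which $z$ is available and $j$ takes $x$. Let $x'$ be her favorite under $\succ'_j$ at the same supplies.

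Lemma 3 gives $x\in U_j(z)$ and $x'\in U'_j(z)$. Since $P_{j,x}>0$, we also have $x\in U'_j(z)$. Lemma 3 further gives $x\succeq_j x'$ and $x'\succeq'_j x$. The two orders agree on $U'_j(z)$, so $x=x'$.

Thus the runs under $R$ and $R'$ coincide for as long as $z$ is available. After that, nobody receives any of $z$ in either run. ∎

This completes the proof of Table 1. The remaining positive axiomatic result of Wang et al. concerns a smaller domain, and is proved in the Appendix.

**Proposition 2.** *At every independent CP-profile, MPS is weak-sd-strategyproof. The misreport may be any partial preference.*

## Conclusion and Future Work

MPS, MGD, and each realization of MRP are efficient for the same reason: their first bite can be cancelled. Their envy and incentive guarantees in Table 1 are sums of comparisons between picks. CP-nets enter Theorems 4–6 only through Lemma 3, so these theorems hold on any domain where the favorite is preferred to every other available bundle, including all linear orders. It would be interesting to see whether cancellation also shortens the axiomatic characterizations of PS and MPS.

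## Appendix

Neither result below is used in the proof of Table 1.

**Proof of Proposition 1.** The example is that of Wang et al. Take one type with items $a,b,c$. Let $a\succ_1b\succ_1c$ and $c\succ_2b\succ_2a$, and let $\succ_3$ be empty.

Agent 3's upper contour sets are singletons, so sd-envy-freeness requires $P_3\ge P_k$ entrywise for each $k$. All rows sum to $1$, so they are equal and every entry is $1/3$. This assignment is dominated by the one in which agent 1 trades her share of $c$ for agent 2's share of $a$. ∎

**Proof of Proposition 2.** We follow the monotonicity argument of Bogomolnaia and Moulin (2001). View MPS as running over the time interval $[0,1)$, with round $r$ lasting $\lambda_r$. In each type, a truthful agent consumes her best remaining item, and stays with it until it is exhausted.

Let agent $j$ misreport. If the truthful and manipulated runs coincide, there is nothing to prove. Otherwise, let $t$ be the first time they differ. At time $t$, in some type, $j$ consumes an item $a$ in the truthful run and a different item in the manipulated run. From now on, we consider only items of this type.

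*Reduction to one item.* An independent CP-net compares bundles coordinatewise. So the bundles containing $a$ or an item that $j$ prefers to $a$ form an upper contour set, namely that of $a$ together with her worst items of the other types. The items she prefers to $a$ are exhausted by time $t$. It therefore suffices to show that she gets strictly less of $a$ by misreporting, since then $P'_j\succeq_j^{sd}P_j$ fails.

Suppose not, and let $\tau$ be the time at which $a$ is exhausted in the truthful run. In that run she consumes $a$ throughout $[t,\tau)$. In the manipulated run she misses part of this interval, so she must consume $a$ after $\tau$. Thus $\tau<1$, and $a$ lasts beyond $\tau$ in the manipulated run.

*Monotonicity.* We claim that throughout $[t,\tau]$, no item $b\ne a$ has more supply in the manipulated run than in the truthful one. This holds at $t$. Cut $[t,\tau]$ at the round boundaries of both runs, and suppose the claim holds at the start of a piece. On that piece, every item available in the manipulated run is available in the truthful run. Therefore:

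> (†) An agent other than $j$ who consumes an item in the truthful run also consumes it in the manipulated run, provided it is available there.

Agent $j$ consumes only $a$ on this piece of the truthful run. So in the manipulated run, each $b\ne a$ is either already exhausted or consumed at least as fast. The claim thus holds to the end of the piece, and by induction (†) holds on all of $[t,\tau)$.

*Conclusion.* By (†), the other agents get at least as much of $a$ by time $\tau$ in the manipulated run as in the truthful one. Since $\tau<1$, agent $j$ does not exhaust $a$ alone in the truthful run, so some other agent consumes it until $\tau$. By (†), that agent is also consuming $a$ just before $\tau$ in the manipulated run, and she continues after $\tau$. The other agents thus get strictly more of $a$, and $j$ gets strictly less, a contradiction. ∎
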